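Claude

*Autonomous unpublished manuscript*

ONE TRIANGULAR ARGUMENT FOR THE ODD CYCLE FACETS OF SET PACKING POLYHEDRA

Padberg showed that a chordless odd cycle of the intersection graph yields a facet of the set packing polyhedron when the neighbours of the cycle are lifted one at a time, in any order. We give a short, self-contained proof of this theorem. It lists $n$ tight solutions, each of which visibly lies off a hyperplane containing all earlier ones. The usual preliminary step, showing that the cycle gives a facet for its own subgraph, is not needed. We also give a direct proof of the accompanying theorem: if a fractional vertex of the edge relaxation is adjacent to an integer vertex, then one of these facets cuts off the former and contains the latter.

## 1. Introduction

Let $A$ be an $m\times n$ zero–one matrix and let $e$ be the vector of $m$ ones. The set packing problem is

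$$\text{(P)}\qquad \max\ cx,\quad \text{subject to } Ax\leqslant e,\quad x\in\{0,1\}^n ,$$

and $P_I$ denotes the convex hull of its solutions. The main result of Padberg [9, Theorem 3.3] constructs facets of $P_I$ from chordless odd cycles, by the method now called sequential lifting.

The proofs known to us have two stages. The first shows that the cycle inequality is a facet for the cycle alone. One may prove that a circulant matrix is nonsingular, or solve the equations imposed by the tight solutions, as in Chvátal's theorem on critical edges [2]. In [9] this stage is asserted without proof. The second stage adjoins the other nodes. It is usually presented as a general lifting theorem, applied once for each node [7, 8].

Here the first stage is absorbed into the second. A lifted node $i$ gives a new dimension because its solution is the first to leave the hyperplane $x_i=0$. A cycle node $i$ does so for the same reason, with the hyperplane $x_i+x_{i+1}=1$ instead. No determinant is evaluated and no system of equations is solved.

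The ingredients have precedents. The solutions we use are those of [9]. Certifying dimension by a triangular matrix of slacks is standard; see e.g. [5, Lemma 3.1]. The pairing of each largest packing of an odd cycle with the one edge it misses is a special case of the pairing of stable sets with cliques in minimal imperfect graphs, used for rank arguments by Padberg [10] and Gasparian [3]. Writing cycle inequalities in the edge slacks is familiar from corner polyhedra [4, 1]. Our contribution is to place the cycle and the lifted nodes in a single triangular scheme, which we have not seen done for this theorem. None of the cited results is used in the proofs.

Section 2 fixes notation and states the test for a facet. Section 3 proves the main theorem and then the geometric property of [9, Theorem 3.8].

## 2. Packings and a test for facets

The *intersection graph* $G=(N,E)$ has node set $N=\{1,\dots,n\}$, two nodes being adjacent when their columns of $A$ have a one in a common row. A *packing* is a set of pairwise non-adjacent nodes. We identify a set $X$ with its incidence vector and write $\pi(X)=\sum_{j\in X}\pi_j$. The solutions of (P) are then exactly the packings.

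Since $P_I$ contains the origin and the unit vectors, it has dimension $n$. Thus a valid inequality $\pi x\leqslant\pi_0$ with $\pi\neq0$ is a *facet* if and only if there are $n$ affinely independent packings that are *tight*, i.e., satisfy $\pi(X)=\pi_0$.

**Remark 2.1.** Points $X_1,\dots,X_n$ are affinely independent if for every $i$ some hyperplane $H_i$ contains $X_1,\dots,X_{i-1}$ but not $X_i$. Indeed, no point then lies in the affine hull of its predecessors.

**Remark 2.2.** The clique facets [9, Theorem 2.4] are the model case. Let $K=\{1,\dots,k\}$ be a maximal complete subgraph. Put $X_i=\{i\}$ for $i\in K$. For $i\notin K$, let $X_i$ consist of $i$ and a node of $K$ not adjacent to $i$. The hyperplanes $x_i=0$ show that $\sum_{j\in K}x_j\leqslant1$ is a facet. This is essentially Padberg's own argument. We shall see that it carries over to odd cycles once the first $k$ hyperplanes are changed.

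## 3. The facets of a chordless odd cycle

Let $S$ be the node set of a chordless cycle of length $k=2s+1\geqslant3$. Let $T$ be the set of nodes outside $S$ that have a neighbour in $S$, taken in any order. Number the nodes so that $1,\dots,k$ run around the cycle, the nodes of $T$ come next in the chosen order, and the remaining nodes come last.

**Definition 3.1.** Put $\pi_j=1$ for $j\in S$ and $\pi_j=0$ for $j\notin S\cup T$. For $j\in T$, in increasing order, put

$$\pi_j=s-\max\{\pi(Y):\ Y\subseteq\{1,\dots,j-1\},\ Y\cup\{j\}\text{ is a packing}\}. \tag{3.1}$$

The maximum exists because $Y=\emptyset$ is admissible. These maximizations are the problems $(\mathrm H_q)$ of [9], so the numbers (3.1) are Padberg's coefficients $\beta_j$.

**Theorem 3.2** (Padberg). *For every chordless odd cycle $S$ of $G$ and every order of $T$, the inequality*

$$\pi x\leqslant s \tag{3.2}$$

*is a facet of $P_I$.*

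**Proof.** Let $X$ be a packing. To bound $\pi(X)$ we may assume that $X\subseteq S\cup T$. If $X\subseteq S$, then $X$ contains no two consecutive nodes of the cycle, so $\pi(X)=|X|\leqslant s$. Otherwise its largest node $j$ lies in $T$, and $Y=X\setminus\{j\}$ is admissible in (3.1), so again $\pi(X)\leqslant s$. Hence (3.2) is valid.

For each node $i$ choose a set $X_i$ and a hyperplane $H_i$ as follows. In the first row, indices are read modulo $k$.

| node | $X_i$ | $H_i$ |
|---|---|---|
| $i\in S$ | $\{i+2,\,i+4,\dots,\,i+2s\}$ | $x_i+x_{i+1}=1$ |
| $i\in T$ | $Y\cup\{i\}$, where $Y$ attains the maximum in (3.1) for $j=i$ | $x_i=0$ |
| $i\notin S\cup T$ | $X_1\cup\{i\}$ | $x_i=0$ |

Each $X_i$ is a tight packing: in the first row because the cycle has no chords, in the second by (3.1), and in the third because $i$ has no neighbour in $S$.

For $i\in S$, the set $X_i$ misses the edge $\{i,i+1\}$ and contains exactly one end of every other edge of the cycle. So among $X_1,\dots,X_k$, only $X_i$ lies off $H_i$. For $i\notin S$, the set $X_i$ is the first on the list to contain $i$. In both cases $H_i$ contains $X_1,\dots,X_{i-1}$ but not $X_i$, and Remark 2.1 completes the proof. ∎

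**Remark 3.3.** The proof did not need the signs of the coefficients, but they follow from it. Every $Y$ in (3.1) is a packing, so $\pi(Y)\leqslant s$ and therefore $\pi_j\geqslant0$.

**Example 3.4.** Let $S$ be the cycle $1,\dots,5$. Join node 6 to $1,2,3$ and node 7 to all of $S$, leaving 6 and 7 non-adjacent. Then (3.1) gives $\pi_6=\pi_7=1$. Put $y_i=1-x_i-x_{i+1}$ for $i\in S$ and $y_i=x_i$ otherwise, so that $H_i$ is given by $y_i=0$. The values of $y_1,\dots,y_7$ at the seven tight packings are

$$\begin{array}{c|ccccccc}
\{3,5\}&1&0&0&0&0&0&0\\
\{1,4\}&0&1&0&0&0&0&0\\
\{2,5\}&0&0&1&0&0&0&0\\
\{1,3\}&0&0&0&1&0&0&0\\
\{2,4\}&0&0&0&0&1&0&0\\
\{4,6\}&1&1&0&0&1&1&0\\
\{6,7\}&1&1&1&1&1&1&1
\end{array}$$

In the coordinates $x$ the upper left block would be a circulant whose rank has to be established. In the coordinates $y$ it is the identity.

We turn to the position of these facets relative to the edge relaxation

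$$P_C=\{x:\ 0\leqslant x_j\leqslant1\ \text{ for } j\in N,\quad x_u+x_v\leqslant1\ \text{ for } \{u,v\}\in E\}.$$

The next result is [9, Theorem 3.8], where it is derived from a normal form for adjacent bases. We argue instead with the direction of the edge joining the two vertices. The bipartite structure of such directions is well known; see [6] for a detailed study of adjacency in $P_C$.

**Theorem 3.5** (Padberg). *Let $x^1$ be an integer vertex of $P_C$ and let $x^2$ be a non-integer vertex adjacent to it. Then $G$ has a chordless odd cycle $S$ such that, for every order of $T$, the facet (3.2) satisfies $\pi x^1=s<\pi x^2$.*

**Proof.** Let $I=\{j:x^1_j=1\}$ and $F=\{j:0<x^2_j<1\}\neq\emptyset$. A constraint that is tight at $x^2$ and involves a node of $F$ must be an edge constraint with both ends in $F$. Let $B$ be the graph on $F$ formed by those of these edges that are also tight at $x^1$. Each edge of $B$ has exactly one end in $I$.

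Take a component of $B$, with node set $K$, and define $d$ to be $-1$ on $K\cap I$, $+1$ on $K\setminus I$, and $0$ elsewhere. Moving along $d$ preserves equality in every constraint that is tight at both $x^1$ and $x^2$. By adjacency, these equations define the line through the two vertices. Hence $x^2=x^1+\lambda d$, where $\lambda>0$ by the bounds on $x^2$. It follows that $K=F$, so $B$ is connected.

Since $x^2$ is a vertex, some constraint tight at $x^2$ blocks further movement along $d$. It involves a node of $F$, so it belongs to an edge $\{u,v\}$ within $F$ with $d_u+d_v>0$. Thus $u,v\in F\setminus I$ and $1=x^2_u+x^2_v=2\lambda$. Consequently $x^2_j=\frac12$ throughout $F$, and $B$ contains every edge of $G$ between $F\cap I$ and $F\setminus I$.

Consider the paths in $B$ whose two ends lie outside $I$ and are adjacent in $G$. There is one from $u$ to $v$; choose a shortest among them all. Its nodes alternate between $F\setminus I$ and $F\cap I$. Together with the edge joining its ends, it therefore forms a cycle $S$ with $2s+1$ nodes, $s$ of them in $I$. A chord cannot have both ends in $I$. A chord with one end in $I$ would be an edge of $B$ and would shorten the path. A chord with no end in $I$ would join the ends of a shorter path of the same kind. So $S$ is chordless.

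The sums of $x^1$ and $x^2$ over $S$ are $s$ and $s+\frac12$. By Remark 3.3, $\pi x^1\geqslant s$ and $\pi x^2>s$. Since $x^1$ is a packing, validity of (3.2) gives $\pi x^1=s$. ∎

## 4. Conclusions

The theorems above are Padberg's, and their classical proofs are not long. What the present proof of Theorem 3.2 saves is a whole stage: the nodes of the cycle and the lifted nodes are handled by one test, checked by inspection, and no polyhedron other than $P_I$ appears.

The coordinates of Example 3.4 explain why this is possible. The functions $y_i$ are the slacks of $n$ constraints that are tight at the point equal to $\frac12$ on $S$ and $0$ elsewhere. In terms of them, (3.2) reads

$$\sum_{i\in S}y_i-2\sum_{j\in T}\pi_jy_j\geqslant1 ,$$

and the largest packings of the cycle become unit vectors. Seen from this fractional point, an odd cycle has the same triangular structure that a clique has when seen from the origin.
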